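# Universally consistent kernel regressors: a trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nadaraya–Watson regressor is known to be consistent under all distributions when either the kernel has bounded support or the labels are bounded. We determine what happens when both restrictions are dropped. Every regular kernel is of one of three types, distinguished by two kinds of finite point configurations. According to the type, the exact condition on the labels for distribution-free consistency in $L^1$ is integrability, $L\log L$ integrability, or boundedness. In $L^p$ with $p>1$, the first two types are universally consistent, while the third still requires bounded labels. The Gaussian kernel is of the first type and the radial Cauchy kernel of the second. The product of two Cauchy kernels is of the third, and it can be inconsistent even when the labels are standard normal.

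## 1 Introduction

The subject of this paper is distribution-free consistency of regression estimates, in the sense of Stone (1977) and Györfi et al. (2002). We are given IID examples $(X_i,Y_i)$, each made of an object $X_i\in\mathbb R^d$ and a real label $Y_i$, and we would like to recover the regression function $m(x):=\mathbb E(Y\mid X=x)$. An estimate is *universally consistent in $L^p$* if its expected $L^p$ error tends to zero under every distribution with $\mathbb E|Y|^p<\infty$.

There are two classical theorems of this kind for the kernel estimate of Nadaraya (1964) and Watson (1964). One allows unbounded labels but needs a kernel of bounded support (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980). The other allows any *regular* kernel, a wide class containing the Gaussian and Cauchy kernels, but needs bounded labels (Devroye and Krzyżak, 1989). They leave open which regular kernels give universally consistent estimates.

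The difficulty comes from normalization. At a test object far from the training objects all kernel values may be tiny, and yet the weights sum to 1. A single large label can therefore be passed on to many test objects. Whether this happens depends on ratios of kernel values, and it cannot be ruled out by making the tails light.

We answer the question for all regular kernels, without assuming symmetry, monotonicity, or continuity. There are exactly two obstructions to consistency, which we call stars and ladders. A kernel admitting arbitrarily large stars can fail for every unbounded distribution of labels. A kernel admitting arbitrarily large ladders, but only stars of bounded size, is universally consistent in $L^p$ for $p>1$ and needs one extra logarithm in $L^1$. All other kernels are universally consistent in every $L^p$. We also find the types of the standard kernels.

Our results concern deterministic bandwidths and convergence in mean or in probability. The objects in our counterexamples are unbounded.

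## 2 Comparisons with Literature

Stone (1977) characterizes consistent local averaging rules by conditions on their random weights. The condition responsible for unbounded labels says that averaging increases the expectation of a nonnegative function by at most a constant factor. His theorem does not say which kernels satisfy it. He verifies it for nearest neighbours by exchanging the test object with the training objects and covering the space by cones. We borrow both devices, although cones appear only in our examples.

For kernels of unbounded support, the closest result is that of Devroye and Krzyżak (1989), which we use as a black box for bounded labels. Greblicki et al. (1984) allow integrable labels and a class of kernels of unbounded support. They obtain convergence in probability at almost every object, which does not control the integrated error. Lin (1995) proves strong $L^1$ consistency under a moment of order $p>1$ and conditions on the kernel.

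Walk (2005) and Hansmann et al. (2019) give sufficient conditions for almost sure $L^2$ convergence of kernel estimates with square integrable labels; the former covers smooth kernels such as the Gaussian. Their mode of convergence is stronger than ours. A common device in this literature is to keep the denominator of the estimate away from zero, whereas we study the estimate in its original form. We are not aware of an earlier necessary and sufficient condition on the kernel, or of an earlier example of a regular kernel that is not universally consistent.

The distinction between bounded and unbounded labels also arises for nearest neighbours in metric spaces. Györfi et al. (2026) establish Stone's condition under finite Nagata dimension and give counterexamples with unbounded labels in more general spaces. Our stars are kernel counterparts of hubs, points that are nearest neighbours of many other points (see, e.g., Collins et al., 2020). Unlike hubs, arbitrarily large stars can occur on the real line.

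Finally, there are analogies in harmonic analysis. Aldaz (2021) shows that measure-independent bounds for the centred maximal operator of a metric space are equivalent to a Besicovitch intersection property. The role of $L\log L$ for maximal functions is classical (Stein, 1969), and our ladders imitate Hardy's averaging operator. For a general kernel there are no balls to which a covering lemma could be applied, and we use instead a Turán-type inequality in the spirit of Motzkin and Straus (1965).

## 3 Kernel Regressors

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be IID in $\mathbb R^d\times\mathbb R$ with $\mathbb E|Y|<\infty$, and let $\mu$ be the distribution of $X$. A Borel function $K:\mathbb R^d\to[0,\infty)$ is a *regular kernel* if, for some $\beta,r>0$,
$$
K(u)\ge\beta\ \text{ for }\|u\|<r,
\qquad
\int\sup_{\|v\|<r}K(u+v)\,du<\infty .
$$
A regular kernel is bounded and tends to 0 at infinity. From now on $K$ is regular, and the *bandwidths* $h_n>0$ are deterministic and satisfy
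$$
h_n\to0,\qquad nh_n^d\to\infty. \tag{1}
$$
The *kernel regressor* and its error are
$$
m_n(x):=\frac{\sum_{i=1}^nK((x-X_i)/h_n)\,Y_i}{\sum_{i=1}^nK((x-X_i)/h_n)},
\qquad
\Delta_{n,p}:=\int|m_n-m|^p\,d\mu,
$$
where $p\in[1,\infty)$ and $0/0:=0$.

### 3.1 Bounded labels

Devroye and Krzyżak (1989) prove that, for a regular kernel and bandwidths satisfying (1), $\Delta_{n,1}\to0$ a.s. under every distribution with bounded $Y$. A bound on $|Y|$ is also a bound on $|m_n|$ and $|m|$, and so
$$
\mathbb E\Delta_{n,p}\to0\quad\text{for all }p\in[1,\infty)\text{ whenever $Y$ is bounded.} \tag{2}
$$

### 3.2 Unbounded labels

Let us call a probability measure $\nu$ on $\mathbb R$ *$L^p$-safe* if it has a finite $p$th absolute moment and $\mathbb E\Delta_{n,p}\to0$ under every distribution of $(X,Y)$ with $Y\sim\nu$. Universal consistency in $L^p$ means that the moment condition alone makes $\nu$ safe. Our aim is to describe all safe $\nu$.

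A *configuration* is a finite sequence $x_0,\dots,x_J$ of points of $\mathbb R^d$, not necessarily distinct. Its *leave-one-out matrix* $W$ is defined by $W_{jj}:=0$ and
$$
W_{jl}:=\frac{K(x_j-x_l)}{\sum_{i\ne j}K(x_j-x_i)},\qquad l\ne j .
$$
Thus $W_{jl}$ is the weight given to the label of $x_l$ when the label of $x_j$ is predicted from all the others. Each row of $W$ sums to 1 or 0. The configuration is

- a *star of size $J$* if $W_{j0}\ge 1/2$ for $j=1,\dots,J$;
- a *ladder of size $J$* if $W_{j0}\ge 1/(2j)$ for $j=1,\dots,J$.

In both cases $x_0$ is its *centre*. Every star is a ladder, and deleting the last point of a star or ladder leaves a star or ladder, respectively. Therefore, each kernel is of exactly one of the following types.

- **Type I:** the sizes of ladders are bounded.
- **Type II:** there are ladders of all sizes, but the sizes of stars are bounded.
- **Type III:** there are stars of all sizes.

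The type does not involve the bandwidths or any probability distribution.

## 4 Consistency

We start with a deterministic statement. A star passes a single label on to many points, and a ladder of size $J$ has $\sum_jW_{j0}\ge\frac12\log J$. The following theorem gives converses to these two observations.

**Theorem 1.**

*(a) If there is no star of size $s$, then for every configuration, every vector $f\ge0$, and every $\lambda>0$,*
$$
\#\{j:(Wf)_j>\lambda\}\le\frac{2s^3}{\lambda}\sum_lf_l .
$$

*(b) If there is no ladder of size $J$, then for every configuration all column sums of $W$ are bounded by a constant depending only on $J$.*

*Remark 2.* The proof uses no geometry: $K(x-x')$ can be replaced by any nonnegative function of two arguments on any set. The theorem also shows that multiplying $K$ by a function lying between two positive constants preserves its type, since this changes the entries of $W$ by bounded factors.

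Now we can state our main result. We write $\log^+t:=\log\max(t,1)$.

**Theorem 3.** *Let $K$ be a regular kernel, let the bandwidths satisfy (1), and let $Y\sim\nu$. The following conditions are necessary and sufficient for $\nu$ to be safe.*

| Type of $K$ | $L^1$-safe | $L^p$-safe, $1<p<\infty$ |
|---|---|---|
| I | $\mathbb E\lvert Y\rvert<\infty$ | $\mathbb E\lvert Y\rvert^p<\infty$ |
| II | $\mathbb E\lvert Y\rvert\log^+\lvert Y\rvert<\infty$ | $\mathbb E\lvert Y\rvert^p<\infty$ |
| III | $Y$ is bounded | $Y$ is bounded |

*If $\nu$ has a finite mean but is not $L^1$-safe, there is a distribution of $(X,Y)$ with $Y\sim\nu$ under which $\Delta_{n,1}\to\infty$ in probability along a subsequence.*

In particular, the kernel regressor is universally consistent in $L^1$ if and only if the sizes of ladders are bounded. It is universally consistent in $L^2$, or equivalently in any other $L^p$ with $1<p<\infty$, if and only if the sizes of stars are bounded.

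There are no intermediate cases. If even one unbounded distribution, however light its tails, is $L^1$-safe, then the regressor is universally consistent in $L^2$. By the last statement of the theorem, the table stays the same if convergence in mean is replaced by convergence in probability. All proofs are given in Appendix A.

*Remark 4.* The negative part of Theorem 3 holds for arbitrary deterministic bandwidths and uses regularity only through $K(u)\to0$ at infinity. The positive part uses regularity and (1) only through (2).

## 5 Types of Standard Kernels

Most kernels are built from a nonincreasing *profile* $H:[0,\infty)\to[0,1]$ with $H(0)=1$. We say that $H$ has the *halving property* if there is $c>0$ such that
$$
H(t+c)\le H(t)/2\qquad\text{for all }t\ge0 .
$$

**Theorem 5.** *Let $K$ be a regular kernel.*

*(a) If $K$ has bounded support, it is of type I.*

*(b) Let $K(u)=H(\|u\|)$ for some norm. Then $K$ is of type I if $H$ has the halving property, and of type II otherwise.*

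*(c) Let $d\ge2$ and $K(u)=\prod_{i=1}^dH(|u_i|)$. Then $K$ is of type I if $H$ is log-concave, and of type III if $H$ does not have the halving property.*

Part (a) recovers the classical theorem for bounded support. Parts (b) and (c) show that the two usual ways of extending a heavy-tailed kernel to several dimensions behave very differently. Table 1 lists some examples.

**Table 1.** Types of some regular kernels

| Kernel | Parameters | Type |
|---|---|---|
| window, Epanechnikov, tricube | | I |
| $\exp(-\lVert u\rVert^\alpha)$ (Laplace, Gaussian) | $\alpha\ge1$ | I |
| product of logistic densities | | I |
| $\exp(-\lVert u\rVert^\alpha)$ | $0<\alpha<1$ | II |
| $(1+\lVert u\rVert^2)^{-\alpha}$ (Cauchy, Student) | $\alpha>d/2$ | II |
| $\prod_i\exp(-\lvert u_i\rvert^\alpha)$ | $0<\alpha<1$, $d\ge2$ | III |
| $\prod_i(1+u_i^2)^{-\alpha}$ | $\alpha>1/2$, $d\ge2$ | III |
| $(\sin u/u)^2$ (Fejér) | $d=1$ | III |

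The last row can be checked directly: for $x_0:=0$ and $x_j:=(j+\frac12)\pi$ we have $W_{j0}=1$ for all $j\ge1$. The same configuration works for $e^{-u^2}(\sin u/u)^2$. Hence a smooth kernel dominated by the Gaussian can be of type III.

## 6 Conclusion

We have found, for every regular kernel and every $p\in[1,\infty)$, the distributions of labels for which kernel regression is consistent in $L^p$ without further assumptions. Only three answers occur, and each of them is realized by a familiar kernel.

Several questions remain.

- Our counterexamples place clusters of objects far apart. What is the classification when the objects are bounded, and how does it then depend on the bandwidths?
- The counterexamples are tailored to a given sequence of bandwidths. Can cross-validation make a kernel of type III universally consistent?
- The constant in Theorem 1(b) is doubly exponential in $J$. It would be interesting to know its true order of growth.
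- Theorem 5(c) does not cover profiles of unbounded support that have the halving property without being log-concave. Is there a simple criterion for them in terms of $H$?

## Appendix A Proofs

### A.1 Proof of Theorem 1

We will repeatedly use the fact that, for a fixed $j$, the entries $W_{jl}$ with $l\ne j$ are proportional to $K(x_j-x_l)$. Both parts of the theorem rest on the following lemma.

**Lemma 6.** *Suppose there is no star of size $s$. Let $z$ be an index in a configuration, and let $q$ be a probability vector on $\{j:W_{jz}>0\}$. Then*
$$
\sum_{j,l}q_jq_l\,\mathbf 1\{j=l\text{ or }W_{jl}\ge W_{jz}/s\}\ge\frac1{s^2}.
$$

*Proof.* Suppose not, and draw $j_1,\dots,j_s$ independently from $q$. By the union bound, with positive probability none of the $s(s-1)$ pairs $(j_k,j_i)$, $k\ne i$, satisfies the condition in braces. The indices $z,j_1,\dots,j_s$ are then distinct, and
$$
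K(x_{j_k}-x_{j_i})<K(x_{j_k}-x_z)/s\qquad\text{for all }k\ne i .
$$
Hence $x_z,x_{j_1},\dots,x_{j_s}$ is a star of size $s$, a contradiction. ∎

**Part (a).** Let $T:=\{j:(Wf)_j>\lambda\}$ and $N:=|T|$; we may assume $N>0$. For $j\in T$ and any index $z$, set
$$
\pi(j,z):=\frac{W_{jz}f_z}{N\,(Wf)_j},
\qquad
\pi(z):=\sum_{j\in T}\pi(j,z).
$$
Then $\sum_z\pi(j,z)=1/N$ and $\sum_z\pi(z)=1$.

Fix $z$ with $\pi(z)>0$, so that $f_z>0$, and apply Lemma 6 to $q_j:=\pi(j,z)/\pi(z)$. The indicator in the lemma is at most $\mathbf 1\{j=l\}+sW_{jl}/W_{jz}$. Moreover, $\pi(j,z)/f_z\le W_{jz}/(N\lambda)$ and $W_{jz}\le1$. Multiplying the inequality of the lemma by $\pi(z)^2/f_z$ therefore gives
$$
\frac{\pi(z)^2}{s^2f_z}\le\frac1{N\lambda}\sum_{j,l\in T}\bigl(\mathbf 1\{j=l\}+sW_{jl}\bigr)\,\pi(l,z).
$$

Now sum over these $z$. By the Cauchy–Schwarz inequality, the left-hand sides sum to at least $1/(s^2\sum_zf_z)$. Since $\sum_z\pi(l,z)=1/N$ and the rows of $W$ sum to at most 1, the right-hand sides sum to at most $(1+s)/(N\lambda)$. Thus $N\lambda\le s^2(1+s)\sum_zf_z$, which proves (a).

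**Part (b).** As there is no ladder of size $J$, Lemma 6 applies with $s=J$. Define positive constants, depending only on $J$, by
$$
\theta_J:=1,\qquad \eta_k:=\frac{\theta_k^2}{3J^2},\qquad \theta_{k-1}:=\frac{\eta_k^2}{J}\qquad(k=J,\dots,1).
$$
The smallest of the $\eta_k$ is $\eta_1$. Let $\Lambda$ be the largest column sum of $W$, attained in column $z$. We assume $\Lambda\ge2J^2/\eta_1$ and obtain a contradiction by finding a ladder of size $J$.

On $S_J:=\{j:W_{jz}>0\}$ set
$$
q_j:=W_{jz}/\Lambda,\qquad a_{jl}:=W_{jl}/W_{jz}.
$$
If $j$ and $l$ are drawn independently from $q$, then
$$
\mathbb P(j=l)\le\frac1\Lambda,\qquad
\mathbb E\,a_{jl}\le1,\qquad
\mathbb E\sqrt{a_{jl}a_{lj}}\le\frac1\Lambda. \tag{3}
$$
The first inequality holds because $q_j\le1/\Lambda$. The second follows from $\mathbb E\,a_{jl}=\Lambda^{-1}\sum_lq_l\sum_{j\in S_J}W_{jl}$ and the maximality of $\Lambda$. For the third, the Cauchy–Schwarz inequality gives
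$$
\mathbb E\sqrt{a_{jl}a_{lj}}
=\frac1{\Lambda^2}\sum_{j,l}\sqrt{W_{jz}W_{jl}}\,\sqrt{W_{lz}W_{lj}}
\le\frac1{\Lambda^2}\sum_{j,l}W_{jz}W_{jl}\le\frac1\Lambda .
$$

We choose the points of the ladder starting from the last one. Suppose $k\ge1$ and we have a set $S_k\subseteq S_J$ with $q(S_k)\ge\theta_k$. Apply Lemma 6 to $q$ conditioned on $S_k$. It shows that the pairs $(j,l)\in S_k^2$ with $j=l$ or $a_{jl}\ge1/J$ have $(q\otimes q)$-probability at least $\theta_k^2/J^2=3\eta_k$. From these we discard, using (3) and Markov's inequality,

- the pairs with $j=l$, of probability at most $1/\Lambda$;
- the pairs with $a_{jl}\ge1/J$ and $a_{lj}>1/J^2$, of probability at most $J^{3/2}/\Lambda$;
- the pairs with $a_{jl}\ge1/\eta_k$, of probability at most $\eta_k$.

The first two probabilities add up to at most $2J^2/\Lambda\le\eta_k$. The remaining pairs thus have probability at least $\eta_k$, and they satisfy
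$$
j\ne l,\qquad 1/J\le a_{jl}<1/\eta_k,\qquad a_{lj}\le1/J^2 .
$$

Fix $j_k\in S_k$ such that the indices $l$ for which $(j_k,l)$ remains have $q$-measure at least $\eta_k$. The interval $[1/J,1/\eta_k)$ is covered by $\lceil\log_2(J/\eta_k)\rceil\le J/\eta_k$ intervals $[t,2t)$ with $t\ge1/J$. Hence there are $t_k\ge1/J$ and $S_{k-1}\subseteq S_k\setminus\{j_k\}$ with $q(S_{k-1})\ge\theta_{k-1}$ such that
$$
t_k\le a_{j_kl}<2t_k\quad\text{and}\quad a_{lj_k}\le1/J^2\qquad\text{for all }l\in S_{k-1}. \tag{4}
$$

After $J$ steps choose any $j_0\in S_0$. The indices $j_0,\dots,j_J$ are distinct, and $j_i\in S_{k-1}$ whenever $i<k$. By (4), for each $k\ge1$,
$$
\sum_{i\ne k}a_{j_kj_i}\le a_{j_kj_0}+2(k-1)t_k+\frac{J-k}{J^2}\le2k\,a_{j_kj_0},
$$
where we used $a_{j_kj_0}\ge t_k\ge1/J$. So $x_{j_0},\dots,x_{j_J}$ is a ladder of size $J$. This contradiction shows that $\Lambda<2J^2/\eta_1$.

### A.2 Proof of Theorem 3: sufficiency

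Let $Y':=\max(-M,\min(Y,M))$ be the label clipped at a level $M>0$, and let $V:=|Y-Y'|$; define $Y_i'$ and $V_i$ in the same way. Append the test example to the training sequence as $(X_0,Y_0):=(X,Y)$. Let $W$ be the leave-one-out matrix of $X_0/h_n,\dots,X_n/h_n$, and set
$$
R_n:=\sum_{l=1}^nW_{0l}V_l .
$$
Write $m_n'$ and $m'$ for the estimate and the regression function corresponding to the clipped labels. Since $|m_n(X)-m_n'(X)|\le R_n$,
$$
\|m_n(X)-m(X)\|_p\le\|R_n\|_p+\|m_n'(X)-m'(X)\|_p+\|V\|_p ,
$$
where $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The middle term tends to 0 as $n\to\infty$ by (2), and the last term tends to 0 as $M\to\infty$. It remains to show that $\sup_n\|R_n\|_p\to0$ as $M\to\infty$.

The $n+1$ examples are exchangeable, and so each of the variables $\sum_lW_{jl}V_l$, $j=0,\dots,n$, is distributed as $R_n$. For a kernel of type I, averaging over $j$ and using Theorem 1(b) gives $\mathbb ER_n\le\Lambda\,\mathbb EV$, with $\Lambda$ depending only on $K$. This settles the case of type I and $p=1$.

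For a kernel of type I or II there is no star of some size $s$; set $C:=2s^3$. As the rows of $W$ sum to at most 1, the inequality $R_n>2\lambda$ implies $\sum_lW_{0l}V_l\mathbf 1\{V_l>\lambda\}>\lambda$. Apply Theorem 1(a) to $f_l:=V_l\mathbf 1\{V_l>\lambda\}$, take expectations, and use exchangeability again to obtain
$$
\mathbb P(R_n>2\lambda)\le\frac C\lambda\,\mathbb E\bigl(V\mathbf 1\{V>\lambda\}\bigr).
$$
We integrate this bound as in the usual proof of the Hardy–Littlewood maximal theorem. For $p>1$,
$$
\mathbb ER_n^p=2^pp\int_0^\infty\lambda^{p-1}\,\mathbb P(R_n>2\lambda)\,d\lambda\le\frac{2^ppC}{p-1}\,\mathbb EV^p,
$$
which tends to 0 as $M\to\infty$ if $\mathbb E|Y|^p<\infty$. For $p=1$ and any $\epsilon>0$,
$$
\mathbb ER_n\le2\epsilon+2\int_\epsilon^\infty\mathbb P(R_n>2\lambda)\,d\lambda\le2\epsilon+2C\,\mathbb E\bigl(V\log^+(V/\epsilon)\bigr).
$$
If $\mathbb E|Y|\log^+|Y|<\infty$, the last expectation tends to 0 as $M\to\infty$ by dominated convergence. Since $\epsilon$ is arbitrary, types I and II are settled. For type III, sufficiency is (2).

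### A.3 Proof of Theorem 3: necessity

Let $\nu$ have a finite mean. Suppose that either $K$ is of type II and $\mathbb E|Y|\log^+|Y|=\infty$, or $K$ is of type III and $Y$ is unbounded. We will construct a distribution with $Y\sim\nu$ under which $\Delta_{n,1}\to\infty$ in probability along a subsequence. Since $\Delta_{n,p}\ge\Delta_{n,1}^p$, this will complete the proof.

**Choosing the configurations.** Let $B_i:=[2^i,2^{i+1})$, $\nu_i:=\nu(B_i)$, and $I:=\{i\ge1:\nu_i>0\}$. Changing the sign of the labels if needed, we may assume that $\sum_ii2^i\nu_i=\infty$ for type II and that $I$ is infinite for type III. For each $i\in I$ choose a configuration $\mathcal C_i$ as follows:

- for type II, a ladder of size $J_i:=2^i$;
- for type III, a star of size $J_i:=\lceil2^{-i}/\nu_i\rceil$.

Let $w_i$ be the sum $\sum_jW_{j0}$ for $\mathcal C_i$. Then $w_i\ge\frac i2\log2$ in the first case and $w_i\ge J_i/2$ in the second. In both cases,
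$$
\sum_{i\in I}\nu_iJ_i<\infty,\qquad\sum_{i\in I}2^i\nu_iw_i=\infty .
$$

Choose $M=2^{i_0}$ so large that $\nu([-M,M))\ge1/2$ and $\sum_{i\in I,\,i\ge i_0}\nu_iJ_i\le1/2$. Split $\{i\in I:i\ge i_0\}$ into finite blocks $I_1,I_2,\dots$ with
$$
\sum_{i\in I_k}2^i\nu_iw_i\ge k. \tag{5}
$$
Set $D_k:=\max_{i\in I_k}2^iJ_i$. Choose $3\le n_1<n_2<\cdots$ such that $n_k\ge D_k^2$, $n_k\nu_i\ge1$ for all $i\in I_k$, and $(1-2/n_k)^{n_k-1}\ge1/9$. The last requirement can be met because $e^{-2}>1/9$.

**Defining the distribution.** For each $k$ and each $i\in I_k$, take $\lfloor n_k\nu_i\rfloor$ translates of the rescaled configuration $h_{n_k}\mathcal C_i$. We call them the *clusters of stage $k$*, and we call their indexed points *sites*. Sites with different indices are regarded as different even if they occupy the same position.

For a cluster of stage $k$ made from the configuration $x_0,\dots,x_J$, let $\kappa:=\min_{j\ge1}K(x_j-x_0)>0$. As $K$ vanishes at infinity, there is $\rho$ such that
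$$
K(u/h_{n_k})\le\kappa/n_k\qquad\text{whenever }\|u\|\ge\rho. \tag{6}
$$
There are countably many clusters. Placing them one at a time, we can ensure that each is at distance at least its own $\rho$ from the origin and from all other clusters.

An example is generated by first choosing a site, each site of stage $k$ having probability $1/n_k$. The object is the position of the site. The label is drawn from $\nu(\cdot\mid B_i)$ if the site is the centre of a copy of $\mathcal C_i$, and from $\nu(\cdot\mid[-M,M))$ otherwise.

The centres of the copies of $\mathcal C_i$ have total probability at most $\nu_i$. All non-central sites together have probability at most $1/2\le\nu([-M,M))$. The sets $[-M,M)$ and $B_i$, $i\ge i_0$, are disjoint, and so the measure on labels defined so far is at most $\nu$. We assign the remainder of $\nu$ to one more site, at the origin. This gives a probability distribution with $Y\sim\nu$.

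**Bounding the estimate.** Let $n:=n_k$. Consider a cluster of stage $k$ made from $\mathcal C_i=(x_0,\dots,x_J)$. Write $K_{jl}:=K(x_j-x_l)$, and let $N_l$ be the number of the first $n$ examples generated by its site $l$. For $j\ge1$ set
$$
\xi_j:=\mathbf 1\{N_0=1,\ N_j=0\}\,\frac{K_{j0}}{2K_{j0}+\sum_{l\ne0,j}N_lK_{jl}}\in[0,1].
$$

Suppose $N_0=1$ and $N_j=0$, and evaluate $m_n$ at the position $x$ of site $j$. By (6), each example from outside the cluster has kernel value at most $K_{j0}/n$. Each such example therefore has weight at most $1/n$, and the example at the centre has weight at least $\xi_j$. The label at the centre is at least $2^i$, and the other labels in the cluster are at least $-M$. With $A_n:=n^{-1}\sum_{t=1}^n|Y_t|$, we obtain
$$
|m_n(x)|\ge2^i\xi_j-M-A_n. \tag{7}
$$
This also holds, trivially, when $\xi_j=0$.

Let $Z_k$ be the sum of $2^i\xi_j/n$ over all non-central sites of stage $k$. Integrating (7) and using $\int|m|\,d\mu\le\mathbb E|Y|$ gives
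$$
\Delta_{n,1}\ge Z_k-M-A_n-\mathbb E|Y|. \tag{8}
$$

The event $\{N_0=1,N_j=0\}$ has probability $(1-2/n)^{n-1}\ge1/9$. Given this event, each $N_l$ with $l\ne0,j$ has mean $(n-1)/(n-2)\le2$. By Jensen's inequality,
$$
\mathbb E\xi_j\ge\frac19\cdot\frac{K_{j0}}{2\sum_{l\ne j}K_{jl}}=\frac{W_{j0}}{18}.
$$
Since $\lfloor n\nu_i\rfloor\ge n\nu_i/2$, it follows from (5) that $\mathbb EZ_k\ge k/36$.

The variable $Z_k$ is a function of $n$ independently chosen sites. Changing one of them affects at most two clusters and so changes $Z_k$ by at most $2D_k/n$. By the Efron–Stein inequality, a function of $n$ independent variables with differences bounded by $\delta$ has variance at most $n\delta^2/4$ (Boucheron et al., 2013, Corollary 3.2). Hence $\operatorname{Var}Z_k\le D_k^2/n\le1$, and $Z_k\to\infty$ in probability. As $A_n\to\mathbb E|Y|$ a.s., (8) shows that $\Delta_{n_k,1}\to\infty$ in probability.

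*Remark 7.* If $K$ is continuous, the objects can be given a density. Spread each site over a ball so small that the kernel values within its cluster change by at most $\kappa/(2n_k)$, spread the origin over the unit ball, and separate the enlarged clusters as before. Then (7) holds throughout the ball of site $j$ with $\xi_j$ replaced by $2\xi_j/5$ and $A_n$ by $2A_n$. The rest of the proof is unaffected.

### A.4 Proof of Theorem 5

The following lemma contains part (a) and will give the other statements about type I.

**Lemma 8.** *A regular kernel is of type I if it has bounded support. It is also of type I if there are a norm, a constant $C>0$, and a finite partition of $\mathbb R^d$ such that*
$$
K(u)\le Ce^{-\|v\|/C}K(u-v) \tag{9}
$$
*whenever $u$ and $v$ are in the same part and $\|v\|\le\|u\|$.*

*Proof.* It suffices to bound $\sum_jW_{j0}$ uniformly over configurations with $x_0=0$. Tile $\mathbb R^d$ by congruent half-open cubes $Q$ of diameter less than $r$, where $r$ and $\beta$ are as in the definition of regularity. Regularity implies $\sum_Q\sup_QK<\infty$.

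If a cube $Q$ contains $N\ge2$ of the points $x_1,\dots,x_J$, counted with multiplicity, each of them has $W_{j0}\le\sup_QK/((N-1)\beta)$. All such cubes together contribute at most $(2/\beta)\sum_Q\sup_QK$.

The remaining points lie in distinct cubes. If $K$ has bounded support, only a bounded number of them have $W_{j0}>0$, and each contributes at most 1. Under (9), list the remaining points in each part of the partition by nondecreasing norm. The first point of each list contributes at most 1. If $x_l$ immediately precedes $x_j$, then $W_{j0}\le Ce^{-\|x_l\|/C}$ by (9). These terms add up to at most $C\sum_Q\sup_{v\in Q}e^{-\|v\|/C}<\infty$. ∎

The statements about types II and III use a second lemma.

**Lemma 9.** *Suppose a profile $H$ tends to 0 and does not have the halving property. Then $H$ is positive, and for every $\epsilon>0$ there are $0=a_0<a_1<a_2<\cdots$ such that*
$$
H(a_j-a_l)\le2H(a_j)\le\epsilon H(a_l)\qquad\text{for all }l<j. \tag{10}
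$$

*Proof.* For every $c>0$ there is $t\ge0$ with $H(t+c)>H(t)/2$. In particular, $H(c)>0$. Given $a_{j-1}$, choose $c>a_{j-1}$ with $2H(c)\le\epsilon H(a_{j-1})$, take a corresponding $t$, and set $a_j:=t+c$. For $l<j$,
$$
H(a_j-a_l)\le H(t)<2H(a_j)\le2H(c)\le\epsilon H(a_l).\qquad∎
$$

**Part (b).** Partition the unit sphere of the norm into finitely many sets of diameter at most $1/2$. Consider the cones they generate, adding the origin to one of them. For nonzero $u,v$ in the same cone with $\|v\|\le\|u\|$, the identity
$$
u-v=(\|u\|-\|v\|)\frac u{\|u\|}+\|v\|\Bigl(\frac u{\|u\|}-\frac v{\|v\|}\Bigr)
$$
gives
$$
\|u-v\|\le\|u\|-\|v\|/2, \tag{11}
$$
which is also true for $v=0$.

Let $x_0=0$, and suppose three of the points $x_1,\dots,x_J$ lie in the same cone. By (11), the one of largest norm, say $x_j$, has $K(x_j-x_l)\ge K(x_j)$ for each of the other two. Hence $W_{j0}\le1/3$. The size of a star is therefore at most twice the number of cones, and $K$ is not of type III.

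If $H$ has the halving property, (11) gives $K(u)\le2^{1-\|v\|/(2c)}K(u-v)$, and $K$ is of type I by Lemma 8. Otherwise, apply Lemma 9 with $\epsilon:=1/J$ and set $x_j:=a_jw$, $j=0,\dots,J$, for a unit vector $w$. By (10), for $j\ge1$,
$$
\sum_{l\ne j}K(x_j-x_l)\le\bigl(1+2(j-1)+J\epsilon\bigr)H(a_j)=2j\,K(x_j-x_0).
$$
This is a ladder of size $J$. As $J$ is arbitrary, $K$ is of type II.

**Part (c).** First let $H$ be log-concave. In view of part (a) we may assume $H>0$. Then $g:=-\log H$ is convex and nondecreasing, vanishes at 0, and tends to infinity. Consequently, $g$ is superadditive, grows at least linearly at infinity, and satisfies $g(\epsilon t)\le\epsilon g(t)$ for $\epsilon\in[0,1]$.

Classify the nonzero vectors $u$ by the signs of their coordinates, the first index maximizing $|u_i|$, and the integers $\lfloor2d|u_i|/\|u\|_\infty\rfloor$. Let the origin form a class of its own. Take nonzero $u,v$ in the same class with $\|v\|_\infty\le\|u\|_\infty$. By symmetry we may assume that their coordinates are nonnegative and that the first is the largest. For $i\ge2$,
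$$
v_i\le v_1\Bigl(\frac{u_i}{u_1}+\frac1{2d}\Bigr)\le u_i+\frac{v_1}{2d}.
$$
Hence $|u_i-v_i|\le\max(u_i,v_1/(2d))$, and so $g(|u_i-v_i|)\le g(u_i)+g(v_1)/(2d)$. For the first coordinate, $g(u_1-v_1)\le g(u_1)-g(v_1)$. Adding these inequalities yields
$$
K(u)\le e^{-g(\|v\|_\infty)/2}K(u-v),
$$
which implies (9). Thus $K$ is of type I.

Now suppose $H$ does not have the halving property, and fix $J$. Since $H$ is positive and tends to 0, we can successively choose $0=b_J<b_{J-1}<\dots<b_1$ such that
$$
H(b_l-b_j)\le H(b_j)/(2J)\qquad\text{for all }l<j .
$$
Apply Lemma 9 with $\epsilon:=H(b_1)/J$, and set $x_0:=0$ and $x_j:=(a_j,b_j,0,\dots,0)$ for $j=1,\dots,J$. For $1\le l<j$, both $K(x_j-x_l)$ and $K(x_l-x_j)$ equal $H(a_j-a_l)H(b_l-b_j)$. By (10), this number is at most
$$
2H(a_j)\,\frac{H(b_j)}{2J}=\frac{K(x_j)}J,
$$
and it is also at most
$$
\epsilon H(a_l)\le\frac{H(a_l)H(b_l)}J=\frac{K(x_l)}J .
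$$
Since $K(x_j)>0$, it follows that $W_{j0}\ge1/2$ for all $j\ge1$. The configuration is a star of size $J$, and $K$ is of type III.
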